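\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand\R{\mathbb{R}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\w{\bm{w}}
\newcommand\g{\bm{g}}
\newcommand\p{\bm{p}}
\newcommand\bb{\bm{b}}
\newcommand\bd{\bm{d}}
\newcommand\br{\bm{r}}
\newcommand\bu{\bm{u}}
\newcommand\bz{\bm{0}}
\newcommand\K{\mathcal{K}}
\newcommand\M{\mathcal{M}}
\newcommand\V{\mathcal{V}}
\newcommand\ts{\tilde\sigma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\aff}{aff}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A short proof that one potential governs conjugate gradient,
accelerated gradient and geometric descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karimi and Vavasis showed that linear conjugate gradient (CG), accelerated
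gradient (AG) and geometric descent (GD) carry a computable potential that
bounds the error and shrinks by the factor $1-\sqrt{\ell/L}$ on every
iteration. Here $\ell$ and $L$ are the moduli of strong convexity and
smoothness. Their proof encloses the intersection of two balls in a third
ball and estimates its radius.

We prove the same theorem, for the same sequences and the same constant,
from one observation. If the unknown optimizer is treated as a variable,
then a weighted difference of consecutive errors is concave in that
variable and stationary at the point where the gradient was evaluated.
This known point may therefore be substituted for the optimizer. The
potentials of all three methods then come from expanding a single square.
\end{abstract}

\section{Potentials for first-order methods}
\label{sec:intro}

This note concerns the conjugate gradient method of Hestenes and Stiefel
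\cite{HS}, the accelerated gradient method of Nesterov \cite{Nesterov},
and the geometric descent method of Bubeck, Lee and Singh \cite{BLS}.
Each seeks the minimizer $\x^*$ of a differentiable function
$f:\R^n\to\R$ that satisfies
\begin{equation}
\frac{\ell}{2}\|\bu-\w\|^2\le f(\bu)-f(\w)-\nabla f(\w)^T(\bu-\w)
\le\frac{L}{2}\|\bu-\w\|^2
\label{eq:class}
\end{equation}
for all $\bu,\w$, where $L\ge\ell>0$. For CG, the function is also
quadratic.

Karimi and Vavasis \cite{KV} attached to the iterates $\x_k$ of each
method explicit vectors $\y_k$ and scalars $\ts_k$, whose definitions are
recalled below. Their main result \cite[Theorems 2, 3 and 8--11]{KV} is
that the following hold on every iteration.
\begin{enumerate}
\item The potential bounds the error:
\[
\ts_k^2\ge\|\y_k-\x^*\|^2+\frac{2(f(\x_k)-f(\x^*))}{\ell}.
\]
\item It contracts: $\ts_{k+1}^2\le(1-\sqrt{\ell/L})\,\ts_k^2$.
\item It can be updated in $O(n)$ operations from $\ell$, $L$, the
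iterates, and function and gradient values, without knowing $\x^*$ or
$f(\x^*)$.
\end{enumerate}

Their proof rests on two lemmas about intersecting balls, derived from
\cite{BLS,DFR}. The radii depend on $f(\x^*)$, so they must be shifted by
offsets, and the hypotheses of the lemmas must be checked for them. For
GD, the formula for the best radius is then estimated by a monotonicity
argument and the arithmetic--geometric mean inequality. For AG, the balls
are set up anew. The extension to composite functions by Paquette and
Vavasis \cite{PV} keeps the ball lemmas.

Other arguments cover parts of the result. Drusvyatskiy, Fazel and Roy
\cite{DFR} showed that GD averages quadratic minorants of $f$ with an
optimal weight, where Nesterov's method uses a fixed one. Their rate proof
also estimates a closed formula for the optimum. Ma et al.\ \cite{Ma}
obtained a computable gap for AG by averaging minorants with the fixed
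weight. Direct potential proofs for AG, in which $\x^*$ is carried through
the algebra, appear in \cite{BG,AST,ZMY}. Drori and Taylor \cite{DT} and
Diakonikolas and Orecchia \cite{DO} showed that orthogonality conditions
allow one proof to serve both CG and fixed-step methods, and Karimi and
Vavasis \cite{KV2} later analyzed CG with Nesterov's estimate sequence.
The bounds in these last three works involve the unknown optimizer.

Our proof replaces $\x^*$ in Property 1 by a variable:
\begin{equation}
\Psi_k(\bu)=\|\y_k-\bu\|^2+\frac{2(f(\x_k)-f(\bu))}{\ell}.
\label{eq:psi}
\end{equation}
Each method evaluates a gradient at a point $\w_k$ and updates $\y_k$
with a weight $\lambda_k\in[0,1]$. The update says exactly that $\w_k$ is
a stationary point of the concave function $\Psi_{k+1}-\lambda_k\Psi_k$.
Hence
\begin{equation}
\Psi_{k+1}(\x^*)-\lambda_k\Psi_k(\x^*)\le
\Psi_{k+1}(\w_k)-\lambda_k\Psi_k(\w_k).
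\label{eq:idea}
\end{equation}
The right-hand side is known at run time, and accumulating it gives a
potential with Properties 1 and 3. Thus $\x^*$ leaves the argument before
the algebra begins, and no balls or offsets are needed. Property 2 is
immediate for the weight used by AG. We get it for the optimal weight of
GD and CG by comparison with the AG weight, so the formula for the best
radius is never estimated.

Section~\ref{sec:lemma} proves \eqref{eq:idea}. Section~\ref{sec:IA}
applies it to the idealized algorithm of \cite{KV}. Properties 1 and 2 are
proved for GD, CG and AG in Sections~\ref{sec:GD}, \ref{sec:CG} and
\ref{sec:AG}, and Property 3 is treated in Section~\ref{sec:comp}. We do
not revisit the hybrid method of \cite{KV} or its separate theorems on
optimality under partial information.

The closest earlier technique is the estimate sequence \cite{Nesterov},
in the minorant form of \cite{DFR,Ma}. Inequality \eqref{eq:idea} carries
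the same information as the quadratic minorant of $f$ at $\w_k$, and
identity \eqref{eq:square} below corresponds to Nesterov's recurrence for
the minimum of the averaged quadratic. The quantity $\Psi_k(\x^*)$ was
used for both CG and AG in \cite{KV0}. That potential inequalities hold at
points other than $\x^*$ is noted in \cite{AST}. What we add is the
substitution of $\w_k$ for $\x^*$ as the source of the potential, and the
resulting common proof of the whole theorem.

\section{Notation}
\label{sec:notation}

Let $\alpha=\sqrt{\ell/L}\in(0,1]$ and $F=2f/\ell$, so that
$\Psi_k(\bu)=\|\y_k-\bu\|^2+F(\x_k)-F(\bu)$. Write
\[
\g_k=\nabla f(\w_k)/\ell,\qquad \bd_k=\y_k-\w_k,\qquad
\Delta_k=F(\x_{k+1})-F(\w_k).
\]
Every method other than AG has $\w_k=\x_k$ and stops if $\g_k=\bz$. In
this notation, \eqref{eq:class} gives
\begin{equation}
\|\bu-\w_k\|^2\le F(\bu)-F(\w_k)-2\g_k^T(\bu-\w_k)
\le\alpha^{-2}\|\bu-\w_k\|^2.
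\label{eq:scaled}
\end{equation}

We need two standard consequences. Taking for $\bu$ the gradient step
$\w_k-\alpha^2\g_k=\w_k-\nabla f(\w_k)/L$ shows that
\begin{equation}
\Delta_k\le-\alpha^2\|\g_k\|^2\quad\mbox{whenever}\quad
f(\x_{k+1})\le f(\w_k-\alpha^2\g_k).
\label{eq:descent}
\end{equation}
Strong convexity, based first at $\x^*$ and then at $\w_k$, shows that
\begin{equation}
\|\w_k-\x^*\|^2\le F(\w_k)-F(\x^*)
\le 2\g_k^T(\w_k-\x^*)-\|\w_k-\x^*\|^2\le\|\g_k\|^2.
\label{eq:crude}
\end{equation}

All methods start from an arbitrary $\x_0$ with
\[
\w_0=\y_0=\x_0,\qquad \ts_0^2=2\|\g_0\|^2,
\]
so \eqref{eq:crude} gives Property 1 for $k=0$. The recurrences below
define the numbers $\ts_k^2$, which are nonnegative by Property 1.

\section{A preliminary lemma}
\label{sec:lemma}

\begin{lemma}
\label{lem:sub}
Let $\x_k,\x_{k+1},\y_k,\w_k$ be arbitrary points, let
$\lambda_k\in[0,1]$, and let
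\begin{equation}
\y_{k+1}=\lambda_k\y_k+(1-\lambda_k)(\w_k-\g_k).
\label{eq:y}
\end{equation}
Then the function $D_k=\Psi_{k+1}-\lambda_k\Psi_k$ attains its maximum at
$\w_k$. Consequently, Property 1 passes from $k$ to $k+1$ whenever
\begin{equation}
\ts_{k+1}^2\ge\lambda_k\ts_k^2+D_k(\w_k).
\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
Up to an affine function of $\bu$, $D_k(\bu)$ equals
$(1-\lambda_k)(\|\bu\|^2-F(\bu))$, which is concave because $f$ is
$\ell$-strongly convex. By \eqref{eq:y},
\[
\tfrac12\nabla D_k(\w_k)=(\w_k-\g_k-\y_{k+1})-\lambda_k(\w_k-\g_k-\y_k)=\bz.
\]
So $\w_k$ is a maximizer. If $\Psi_k(\x^*)\le\ts_k^2$, it follows that
\[
\Psi_{k+1}(\x^*)=\lambda_k\Psi_k(\x^*)+D_k(\x^*)
\le\lambda_k\ts_k^2+D_k(\w_k).\qedhere
\]
\end{proof}

To evaluate the maximum, note that
\begin{align*}
\Psi_{k+1}(\w_k)&=\|\lambda_k\bd_k-(1-\lambda_k)\g_k\|^2+\Delta_k,\\
\Psi_k(\w_k)&=\|\bd_k\|^2+F(\x_k)-F(\w_k).
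\end{align*}
Expanding the square in the first line gives
\begin{equation}
D_k(\w_k)=\Delta_k+(1-\lambda_k)^2\|\g_k\|^2
-\lambda_k(1-\lambda_k)\|\bd_k\|^2-\lambda_kR_k,
\label{eq:square}
\end{equation}
where
\[
R_k=F(\x_k)-F(\w_k)+2(1-\lambda_k)\g_k^T\bd_k.
\]
In particular, $R_k=0$ if $\w_k=\x_k$ and $\g_k^T\bd_k=0$.

\section{The idealized algorithm}
\label{sec:IA}

The simplest application is to the following method from \cite{KV}, which
is allowed to know $\x^*$. The proofs of Properties 1--3 do not depend on
it.
\begin{align*}
&\mbox{\bf Idealized Algorithm (IA)}\\
&\mbox{for } k:=0,1,\ldots\\
&\qquad \M_{k+1}:=\x_k+\Span\{\bd_k,\g_k\}\\
&\qquad \x_{k+1}:=\argmin\{f(\x):\x\in\M_{k+1}\}\\
&\qquad \y_{k+1}:=\argmin\{\|\y-\x^*\|:\y\in\M_{k+1}\}\\
&\mbox{end}
\end{align*}

\begin{theorem}[{\cite[Theorem 1]{KV}}]
The iterates of IA satisfy $\Psi_{k+1}(\x^*)\le(1-\alpha)\Psi_k(\x^*)$.
\end{theorem}

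\begin{proof}
We have $\g_k^T\bd_k=0$, since $\bd_0=\bz$ and, for $k\ge1$, $\x_k$
minimizes $f$ on an affine set containing $\y_k$. Replace $\x_{k+1}$ by
$\x_k-\alpha^2\g_k$, and $\y_{k+1}$ by the point \eqref{eq:y} with
$\lambda_k=1-\alpha$. Both points lie in $\M_{k+1}$, so this cannot
decrease $\Psi_{k+1}(\x^*)$. For the new points, Lemma~\ref{lem:sub},
\eqref{eq:square} and \eqref{eq:descent} give
$D_k(\x^*)\le D_k(\w_k)\le0$.
\end{proof}

\section{Analysis of geometric descent}
\label{sec:GD}

Let $\delta_k=\|\bd_k+\g_k\|$, and define the quadratic polynomial
\[
h_k(\lambda)=\lambda\ts_k^2+(1-\lambda)\|\g_k\|^2
-\lambda(1-\lambda)\delta_k^2.
\]
The version of GD in \cite{KV}, together with its potential, reads:
\begin{align}
&\mbox{\bf Geometric Descent}\notag\\
&\mbox{for } k:=0,1,\ldots\notag\\
&\qquad\lambda_k:=
\begin{cases}
(\delta_k^2+\|\g_k\|^2-\ts_k^2)/(2\delta_k^2)&\mbox{if }\ts_k^2\le2\|\g_k\|^2,\\
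0&\mbox{otherwise}
\end{cases}\label{eq:lambda}\\
&\qquad\y_{k+1}:=\lambda_k\y_k+(1-\lambda_k)(\x_k-\g_k)\label{eq:gdy}\\
&\qquad\x_{k+1}:=\argmin\{f(\x):\x\in\aff\{\x_k-\alpha^2\g_k,\y_{k+1}\}\}
\label{eq:gdx}\\
&\qquad\ts_{k+1}^2:=h_k(\lambda_k)+\Delta_k\label{eq:gds}\\
&\mbox{end}\notag
\end{align}
Here $\aff$ denotes the affine hull. In the first branch of
\eqref{eq:lambda}, $\lambda_k$ is the minimizer of $h_k$. (The minimum
value is written out in \cite{KV} as $(\tilde\xi^*_{k+1})^2$, and our
$\lambda_k$ has index $k+1$ there.)

The line search \eqref{eq:gdx} and the initial value $\bd_0=\bz$ ensure
that, for every $k$,
\begin{equation}
f(\x_{k+1})\le f(\x_k-\alpha^2\g_k)\qquad\mbox{and}\qquad\g_k^T\bd_k=0.
\label{eq:two}
\end{equation}
As in \cite{BLS,KV}, nothing else about the line search is used.

\begin{theorem}
\label{thm:GD}
Properties 1 and 2 hold for GD. They also hold if \eqref{eq:gdx} is
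replaced by any rule that ensures \eqref{eq:two}.
\end{theorem}

\begin{proof}
Assume Property 1 at index $k$, so that $\ts_k^2\ge0$. By \eqref{eq:two},
$\delta_k^2=\|\bd_k\|^2+\|\g_k\|^2>0$. Hence \eqref{eq:lambda} gives
$\lambda_k\in[0,1]$, and
\[
h_k(\lambda)=\lambda\ts_k^2+(1-\lambda)^2\|\g_k\|^2
-\lambda(1-\lambda)\|\bd_k\|^2.
\]
Since $R_k=0$ in \eqref{eq:square}, the update \eqref{eq:gds} is
\eqref{eq:rec} with equality. This proves Property 1 at index $k+1$.

By \eqref{eq:descent} and \eqref{eq:gds}, Property 2 follows from
\[
h_k(\lambda_k)\le(1-\alpha)\ts_k^2+\alpha^2\|\g_k\|^2.
\]
In the first branch of \eqref{eq:lambda}, this holds because
$h_k(\lambda_k)\le h_k(1-\alpha)$. In the second, it holds because
$h_k(0)=\|\g_k\|^2$ and
$(1-\alpha^2)\|\g_k\|^2\le2(1-\alpha)\|\g_k\|^2\le(1-\alpha)\ts_k^2$.
\end{proof}

\section{Analysis of conjugate gradient}
\label{sec:CG}

Let $f(\x)=\x^TA\x/2-\bb^T\x$, where $A$ is symmetric with eigenvalues in
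$[\ell,L]$. The following iteration runs until the residual
$\br_k=-\nabla f(\x_k)$ vanishes.
\begin{align*}
&\mbox{\bf Linear Conjugate Gradient}\\
&\br_0:=\bb-A\x_0;\quad\p_1:=\br_0\\
&\mbox{for } k:=1,2,\ldots\\
&\qquad a_k:=\|\br_{k-1}\|^2/(\p_k^TA\p_k)\\
&\qquad\x_k:=\x_{k-1}+a_k\p_k;\quad\br_k:=\br_{k-1}-a_kA\p_k\\
&\qquad\beta_{k+1}:=\|\br_k\|^2/\|\br_{k-1}\|^2;\quad
\p_{k+1}:=\br_k+\beta_{k+1}\p_k\\
&\mbox{end}
\end{align*}
Following \cite{KV}, define $\y_k$ and $\ts_k$ from these iterates by
\eqref{eq:lambda}, \eqref{eq:gdy} and \eqref{eq:gds}. Let
\[
\K_k=\Span\{\br_0,\ldots,\br_{k-1}\}=\Span\{\p_1,\ldots,\p_k\},
\qquad\V_k=\x_0+\K_k,
\]
with $\K_0=\{\bz\}$. The next lemma is the classical property of CG. Its
textbook proof is included for completeness.

\begin{lemma}[\cite{HS}]
\label{lem:HS}
The vectors $\br_k$ and $A\p_{k+1}$ are orthogonal to $\K_k$. In
particular, $\x_k$ minimizes $f$ over $\V_k$.
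\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so assume the claim for $k-1$. Then
$\p_k^T\br_{k-1}=\|\br_{k-1}\|^2>0$, so $a_k$ is well defined and
positive, and $\p_k^T\br_k=0$. Also
$\br_k=\br_{k-1}-a_kA\p_k\perp\K_{k-1}$. Thus $\br_k\perp\K_k$. The
residual recurrence gives $A\K_{k-1}\subset\K_k$, so
$A\p_{k+1}=A\br_k+\beta_{k+1}A\p_k\perp\K_{k-1}$. Finally,
\[
a_k\p_k^TA\p_{k+1}=(\br_{k-1}-\br_k)^T\br_k+\beta_{k+1}\|\br_{k-1}\|^2=0.
\qedhere
\]
\end{proof}

The reduction of CG to GD is the one used in \cite{KV}.

\begin{theorem}
\label{thm:CG}
Properties 1 and 2 hold for CG.
\end{theorem}

\begin{proof}
We check \eqref{eq:two} and apply Theorem~\ref{thm:GD}. The first
condition holds because $\x_k-\alpha^2\g_k\in\V_{k+1}$. Induction on
\eqref{eq:gdy} gives $\y_k\in\V_k$, so $\bd_k\in\K_k$, and the second
condition follows from Lemma~\ref{lem:HS}.
\end{proof}

Lemma~\ref{lem:HS} also identifies CG with IA. The proof in \cite{KV}
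invokes the formula of \cite{HS} for the point of $\V_k$ nearest $\x^*$,
which can be avoided.

\begin{theorem}[{\cite[Theorem 7(b)]{KV}}]
For quadratic $f$ and a common $\x_0$, CG and IA generate the same points
$\x_k$.
\end{theorem}

\begin{proof}
For $k\ge1$, let $\x_k$ be the CG iterate and $\z_k$ the point of $\V_k$
nearest $\x^*$. Then $\z_k-\x_k$ is the projection of $A^{-1}\br_k$ on
$\K_k$. Both $A^{-1}\br_k$ and $\p_k$ are orthogonal to $A\K_{k-1}$, which
has codimension one in $\K_k$. So $\z_k-\x_k$ is a multiple of $\p_k$. If
it is zero, then $A^{-1}\br_k$ is orthogonal to $\K_k+A\K_k$, which
contains $\br_k$, and so $\br_k=\bz$.

Since $\M_1=\V_1$, the first pair of IA is $(\x_1,\z_1)$. If its $k$th
pair is $(\x_k,\z_k)$ and $\br_k\ne\bz$, then
$\M_{k+1}=\x_k+\Span\{\p_k,\br_k\}\subset\V_{k+1}$. This set contains the
line $\x_k+\Span\{\p_{k+1}\}$, and hence the points $\x_{k+1}$ and
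$\z_{k+1}$. As these are optimal over $\V_{k+1}$, they form the next pair
of IA.
\end{proof}

\section{Analysis of accelerated gradient}
\label{sec:AG}

In our notation, Nesterov's method is:
\begin{align*}
&\mbox{\bf Accelerated Gradient}\\
&\mbox{for } k:=0,1,\ldots\\
&\qquad\x_{k+1}:=\w_k-\alpha^2\g_k\\
&\qquad\w_{k+1}:=\x_{k+1}+\frac{1-\alpha}{1+\alpha}(\x_{k+1}-\x_k)\\
&\mbox{end}
\end{align*}
The sequences attached to it in \cite{KV} are
\begin{align}
\y_{k+1}&=\x_{k+1}+\frac{1-\alpha}{\alpha}(\x_{k+1}-\x_k),\notag\\
\ts_{k+1}^2&=(1-\alpha)\ts_k^2+\Delta_k+\alpha^2\|\g_k\|^2
-(\alpha^{-1}-\alpha)\|\w_k-\x_k\|^2.\label{eq:ags}
\end{align}

\begin{theorem}
\label{thm:AG}
Properties 1 and 2 hold for AG.
\end{theorem}

\begin{proof}
Property 2 follows from \eqref{eq:descent} and \eqref{eq:ags}.

The definitions give $(1+\alpha)(\w_k-\x_k)=\alpha(\y_k-\x_k)$ for all
$k\ge0$, that is, $\x_k=\w_k-\alpha\bd_k$. Therefore
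\[
\y_{k+1}=\frac{\x_{k+1}-(1-\alpha)\x_k}{\alpha}
=\w_k+(1-\alpha)\bd_k-\alpha\g_k,
\]
which is \eqref{eq:y} with $\lambda_k=1-\alpha$. Moreover, $R_k$ is the
middle expression of \eqref{eq:scaled} at $\bu=\x_k$, so
$R_k\ge\|\w_k-\x_k\|^2$. The last two terms of \eqref{eq:square} thus
total at most
\[
-(1-\alpha)(\alpha^{-1}+1)\|\w_k-\x_k\|^2
=-(\alpha^{-1}-\alpha)\|\w_k-\x_k\|^2.
\]
Hence \eqref{eq:ags} satisfies \eqref{eq:rec}, and Property 1 follows by
induction.
\end{proof}

\section{Computing the potential}
\label{sec:comp}

The updates \eqref{eq:gds} and \eqref{eq:ags} use a fixed number of vector
operations and the difference $\Delta_k$ of two function values. This is
Property 3, and the proof of the main result of \cite{KV} is complete.

Karimi and Vavasis also ask, informally, that a computable potential be
small when the iterates are close to $\x^*$. We add a quantitative
version. Let $\kappa=L/\ell$. By \eqref{eq:descent} and \eqref{eq:class},
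\begin{equation}
\|\g_k\|^2\le\kappa(F(\w_k)-F(\x^*))\le\kappa^2\|\w_k-\x^*\|^2.
\label{eq:gbound}
\end{equation}
For GD and CG the requirement therefore holds with a delay of one step:
\[
\ts_{k+1}^2\le h_k(0)=\|\g_k\|^2\le\kappa\Psi_k(\x^*).
\]
For AG, on the other hand, \eqref{eq:idea} and \eqref{eq:rec} give
\[
\ts_k^2-\Psi_k(\x^*)\ge(1-\alpha)^k(\ts_0^2-\Psi_0(\x^*)),
\]
so an initial overestimate fades no faster than the worst-case rate. One
extra operation removes this effect, and also the delay. It leaves the
points $\x_k$ of AG and CG unchanged.

\begin{theorem}
Let $c_k=(\|\bd_k\|+\|\g_k\|)^2+\|\g_k\|^2+F(\x_k)-F(\w_k)$. In GD, CG or
AG, replace each $\ts_k^2$ by $\min\{\ts_k^2,c_k\}$ before it is used.
Then Properties 1--3 remain true, and
$\ts_k^2\le11\kappa^2\Psi_k(\x^*)$.
\end{theorem}

\begin{proof}
Put $P=\Psi_k(\x^*)$. The triangle inequality and \eqref{eq:crude} give
$P\le c_k$. The induction steps above assume nothing about $\ts_k$ except
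$\ts_k^2\ge P$, so the three properties persist.

Both $\y_k$ and, by strong convexity, $\x_k$ are within $\sqrt P$ of
$\x^*$. So is $\w_k$, which lies on the segment between them. Thus
$\|\bd_k\|\le2\sqrt P$, and $\|\g_k\|\le\kappa\sqrt P$ by
\eqref{eq:gbound}. Also $F(\x_k)-F(\w_k)\le P$. Hence
$c_k\le((2+\kappa)^2+\kappa^2+1)P\le11\kappa^2P$.
\end{proof}

\section{Conclusions}

The potential of Karimi and Vavasis measures each step as if the point
where the gradient was evaluated were the optimizer. By concavity, this
can only understate the progress made. Their recurrence for GD and CG is
exactly this rule, and their recurrence for AG is the same rule relaxed by
one use of strong convexity. Two questions are left open here.
\begin{itemize}
\item Does a similar substitution shorten the analyses of composite
problems in \cite{PV}?
\item Lemma~\ref{lem:sub} does not use $L$. Can a version that does use it
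give a better contraction factor with an equally short proof?
\end{itemize}

\end{document}
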